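\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Uniform Estimation Beyond the Mean: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Maurer bounds the uniform estimation error of a nonlinear
statistic by a Gaussian average, provided that the first and the mixed second
partial derivatives of the statistic are small. We derive the full theorem,
with constant $2\sqrt{2\pi}$, from a two-point inequality, a short induction
and the fact that the variances of independent normal variables add. Neither
majorizing measures nor Slepian's lemma are used.
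\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ be a vector of independent observations in a space
$\mathcal{X}$, and let $\F$ be a class of functions
$f:\mathcal{X}\rightarrow[0,1]$. A statistic $\Phi:\R^n\rightarrow\R$ assigns
to each $f$ the score $\Phi(f(\X))=\Phi(f(X_1),\dots,f(X_n))$. If $f$ is
selected on the basis of these scores, one has to control
\[
\Psi(\X)=\sup_{f\in\F}\big(\E\,\Phi(f(\X'))-\Phi(f(\X))\big),
\]
where $\X'$ is an independent copy of $\X$. For a set $T\subset\R^m$ the
Rademacher and Gaussian averages are
\[
R(T)=\E\sup_{t\in T}\langle\epsilon,t\rangle
\quad\text{and}\quad
G(T)=\E\sup_{t\in T}\langle\gamma,t\rangle ,
\]
with $\epsilon$ uniform on $\{-1,1\}^m$ and $\gamma$ standard normal in
$\R^m$. When $\Phi$ is the arithmetic mean, symmetrization gives
$\E\Psi(\X)\leq(2/n)\,\E R(\F(\X))$, where $\F(\X)=\{f(\X):f\in\F\}$ (see
Bartlett and Mendelson 2002). Maurer (2015) proved the nonlinear counterpart
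\begin{equation}
\E\Psi(\X)\leq c\,(L+M)\,\E G(\F(\X)),  \label{old}
\end{equation}
in which $L$ bounds the first partial derivatives of $\Phi$ and $M$ is a norm
of Hilbert-Schmidt type of the mixed ones.\bigskip

The original proof shows that a symmetrized process has subgaussian increments
and then invokes the comparison theorem of Talagrand (1987), a consequence of
the majorizing measure theorem. There are now new approaches to these two
theorems (van Handel 2025, Zadik 2026), and Khribch and Ch\'{e}rief-Abdellatif
(2026) obtain the comparison with explicit constants, using information theory
and optimal transport. It remains a substantial result, and much more than
(\ref{old}) requires.

The work closest to ours is that of Maurer and Pontil (2019). They expand
$\Phi(f(\X))-\Phi(f(\X'))$ into $n$ terms, each an average over subsets of
indices, designed to behave well under exchanges of $X_i$ and $X_i'$. They
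replace these terms one at a time by Gaussian ones, exchanging Gaussian
variables along with the observations, and conclude with Slepian's lemma. In
place of $M$ their theorem has $n$ times the largest interaction of two
coordinates. As stated it therefore does not contain (\ref{old}), although
their method can be adapted to it.\bigskip

We keep their idea of bringing in one Gaussian vector for each observation,
and dispense with the expansion, the exchanges of Gaussian variables and
Slepian's lemma. Two observations make this possible. First, the two-point
argument behind the contraction inequality extends to \textit{arbitrary}
functions of $n$ random signs, and if their means are left inside the maximum,
then the case of $n$ signs follows directly from the cases of $n-1$ signs and
of one sign. Second, the Gaussian vectors can be chosen so that their sum is a
multiple of a standard normal vector, so there are no Gaussian processes left
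to compare.

The other ingredients are known, and we reprove them. The two-point argument
is that of Meir and Zhang (2003), in the vector form given by Maurer (2016),
and goes back to the contraction inequality of Ledoux and Talagrand (1991).
The symmetrization and the use of the derivative bounds follow Maurer (2015).

Section 2 states the theorem and discusses it. Section 3 contains the proof.

\section{Main results}

We write $\|\cdot\|$ for the euclidean norm, $\partial_k\Phi$ for the $k$-th
partial derivative and $\partial_{lk}\Phi$ for $\partial_l\partial_k\Phi$. The
norm $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^n$. For $a\in\R^n$ we
let $\Phi_k(a,y)$ be the value of $\Phi$ at $a$ after $a_k$ has been replaced
by $y$. Functions on $\mathcal{X}$ are assumed to be measurable, and classes
and index sets to be nonempty.

\begin{theorem}
\label{main}Suppose that $X_1,\dots,X_n$ are independent, that $\F$ is a
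finite class of functions from $\mathcal{X}$ to $[0,1]$, and that
$\Phi:\R^n\rightarrow\R$ is twice differentiable with
\begin{equation}
\max_k\|\partial_k\Phi\|_\infty\leq L
\quad\text{and}\quad
\sqrt{\sum_k\Big\|\sum_{l:l\neq k}(\partial_{lk}\Phi)^2\Big\|_\infty}\leq M .
\label{hyp}
\end{equation}
Put $K=\sqrt{2\pi(4L^2+M^2)}$. Then
\begin{equation}
\E\sup_{f\in\F}\big[\E\,\Phi(f(\X'))-\Phi(f(\X))\big]\leq K\,\E G(\F(\X)).
\label{expectation}
\end{equation}
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ every
$f\in\F$ satisfies
\begin{equation}
\E\,\Phi(f(\X'))\leq\Phi(f(\X))+K\,\E G(\F(\X))
+L\sqrt{\frac{n\ln(1/\delta)}{2}} .  \label{tail}
\end{equation}
\end{theorem}

Remarks:

1. Since $K\leq2\sqrt{2\pi}\,(L+M)$, this gives Theorem 1 of Maurer (2015)
with $c=2\sqrt{2\pi}<5.02$. As in that paper, the $X_i$ may have different
distributions and $\Phi$ need not be symmetric.

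2. In the statement in Maurer (2015) the last term of (\ref{tail}) has a
second division by $2$ under the root. This is a misprint: the introduction
and the proof of that paper have the term given here. The misprinted version
fails for $n=1$, $\Phi(s)=s$, $\delta=1/5$ and a single function $f$ for which
$f(X_1)$ is Bernoulli with mean $3/4$.

3. Maurer and Pontil (2019) have the factor $\sqrt{2\pi}\,(2L+J)$ in place of
$K$. Here $J/n$ is the least common Lipschitz constant, in each separate
coordinate of $a$, of the differences $\Phi_k(a,y)-\Phi_k(a,z)$ on the unit
cube. Our proof uses (\ref{hyp}) only through inequality (\ref{second}) below
and $\sum_kM_k^2\leq M^2$. Under their assumptions (\ref{second}) holds with
$M_k=J/\sqrt{n}$, because $\sum_l|a_l-b_l|\leq\sqrt{n}\,\|a-b\|$. So the same
proof also gives their theorem for $[0,1]$-valued classes.\bigskip

Two examples illustrate the constant. For the sample variance
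$\Phi(s)=\sum_{i<j}(s_i-s_j)^2/(n(n-1))$ one can take $L=M=2/(n-1)$, and then
$K<12/(n-1)$. For
\[
\Phi(s)=\frac1n\Big(s_1s_2+\sum_{i=1}^ns_i\Big)
\]
we have $L=2/n$ and $M=\sqrt2/n$, so $K=6\sqrt{\pi}/n$. In this case $J=1$,
which shows that $J$ can exceed $L+M$ by a factor of order $n$.

\section{The proof}

The only result we quote is the bounded difference inequality (McDiarmid
1989). It serves to pass from (\ref{expectation}) to (\ref{tail}) and has no
part in the proof of (\ref{expectation}).

\begin{theorem}
\label{mcd}Let $X_1,\dots,X_n$ be independent, and let
$F:\mathcal{X}^n\rightarrow\R$ change by at most $L$ whenever a single
argument is changed. For $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
F(\X)\leq\E F(\X)+L\sqrt{n\ln(1/\delta)/2}.
\]
\end{theorem}

The following lemma bounds a nonlinear process by an affine one. For
$Y:\{-1,1\}^n\rightarrow\R$ define
\[
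D_kY(\sigma)=\tfrac12\big(Y(\dots,\sigma_{k-1},1,\sigma_{k+1},\dots)
-Y(\dots,\sigma_{k-1},-1,\sigma_{k+1},\dots)\big).
\]
A random vector $W$ is called symmetric if $-W$ has the same law as $W$.

\begin{lemma}
\label{key}Let $T\subset\R^m$ be finite, and let
$Y_t:\{-1,1\}^n\rightarrow\R$ for $t\in T$. Let $W_1,\dots,W_n$ be
independent, symmetric, integrable random vectors in $\R^m$ such that
\begin{equation}
D_kY_s(\sigma)-D_kY_t(\sigma)\leq\E\,|\langle W_k,s-t\rangle|
\label{condition}
\end{equation}
for all $k$, all $\sigma$ and all $s,t\in T$. Then, with $\epsilon$ uniform on
$\{-1,1\}^n$,
\[
\E\max_{t\in T}Y_t(\epsilon)\leq
\E\max_{t\in T}\big(\E Y_t(\epsilon)+\langle W_1+\dots+W_n,t\rangle\big).
\]
\end{lemma}

\begin{proof}
For $n=1$ write $Y_r(\sigma)=a_r+\sigma b_r$, so that $a_r=\E Y_r(\epsilon)$
and $b_r=D_1Y_r$. Let $s$ maximize $Y_r(1)$ and let $t$ maximize $Y_r(-1)$
over $r\in T$. Then
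\begin{align*}
2\,\E\max_rY_r(\epsilon)&=a_s+a_t+b_s-b_t\\
&\leq\E\big[a_s+a_t+|\langle W_1,s-t\rangle|\big]\\
&\leq\E\big[\max_r(a_r+\langle W_1,r\rangle)
+\max_r(a_r-\langle W_1,r\rangle)\big].
\end{align*}
For the last step insert $s$ in one maximum and $t$ in the other, according to
the sign of $\langle W_1,s-t\rangle$. By symmetry both maxima have the same
expectation, which settles the case $n=1$.

For $n>1$ take $\epsilon$ independent of the $W_k$, and put
$V=W_1+\dots+W_{n-1}$ and
$Z_t(\tau)=\E Y_t(\epsilon_1,\dots,\epsilon_{n-1},\tau)$. The induction
hypothesis, applied with $\epsilon_n$ fixed, gives
\[
\E\max_tY_t(\epsilon)\leq\E\max_t\big(Z_t(\epsilon_n)+\langle V,t\rangle\big).
\]
Now fix $V$. The function $\tau\mapsto Z_t(\tau)+\langle V,t\rangle$ is
$a_t+\tau b_t$ with $a_t=\E Y_t(\epsilon)+\langle V,t\rangle$ and
$b_t=\E D_nY_t(\epsilon)$. Averaging (\ref{condition}) over $\sigma$ shows
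that $b_s-b_t\leq\E|\langle W_n,s-t\rangle|$. The case $n=1$, applied with
$W_n$, and the expectation in $V$ complete the induction.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \protect\ref{main}]
Let $M_k=\|\sum_{l:l\neq k}(\partial_{lk}\Phi)^2\|_\infty^{1/2}$, so that
$\sum_kM_k^2\leq M^2$. For $a,b\in[0,1]^n$ and $y,z,y',z'\in[0,1]$ we have
\begin{equation}
\begin{split}
&\big[\Phi_k(a,y)-\Phi_k(a,z)\big]-\big[\Phi_k(b,y')-\Phi_k(b,z')\big]\\
&\qquad\leq L|y-y'|+L|z-z'|+M_k\|a-b\| .
\end{split}
\label{second}
\end{equation}
Indeed, replacing $y',z'$ by $y,z$ costs at most the first two terms on the
right. What remains is $h(y)-h(z)$, where $h(r)=\Phi_k(a,r)-\Phi_k(b,r)$. With
its $k$-th argument fixed, $\partial_k\Phi$ has a gradient of norm at most
$M_k$ in the other arguments. Hence $|h'|\leq M_k\|a-b\|$ on $[0,1]$, and
(\ref{second}) follows from $|y-z|\leq1$.

Next we symmetrize. Write the points of $\R^{2n}$ as
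$t=(t_i^+,t_i^-)_{i\leq n}$. For $\sigma\in\{-1,1\}^n$ let $t^\sigma\in\R^n$
have $i$-th coordinate $t_i^+$ or $t_i^-$ according to the sign of $\sigma_i$.
Define
\[
T=\big\{(f(X_i'),f(X_i))_{i\leq n}:f\in\F\big\}
\quad\text{and}\quad
Y_t(\sigma)=\Phi(t^\sigma)-\Phi(t^{-\sigma}).
\]
Exchanging $X_i$ with $X_i'$ for any set of indices preserves the law of
$(\X,\X')$. Together with Jensen's inequality this gives
\begin{equation}
\E\Psi(\X)\leq\E\max_{f\in\F}\big[\Phi(f(\X'))-\Phi(f(\X))\big]
=\E_{\X\X'}\E_\epsilon\max_{t\in T}Y_t(\epsilon).  \label{sym}
\end{equation}

Fix $\X$ and $\X'$. To verify (\ref{condition}) note that
\[
2D_kY_t(\sigma)=\big[\Phi_k(t^\sigma,t_k^+)-\Phi_k(t^\sigma,t_k^-)\big]
+\big[\Phi_k(t^{-\sigma},t_k^+)-\Phi_k(t^{-\sigma},t_k^-)\big].
\]
Let $s,t\in T$ and $w=s-t$. We apply (\ref{second}) to each bracket, and then
use Cauchy-Schwarz and $\|w^\sigma\|^2+\|w^{-\sigma}\|^2=\|w\|^2$, to get
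\begin{align}
D_kY_s(\sigma)-D_kY_t(\sigma)
&\leq L|w_k^+|+L|w_k^-|+\tfrac12M_k\|w^\sigma\|+\tfrac12M_k\|w^{-\sigma}\|
\label{sum}\\
&\leq\sqrt{4L^2\big(|w_k^+|^2+|w_k^-|^2\big)+M_k^2\|w\|^2}.  \label{root}
\end{align}
Let $W_1,\dots,W_n$ be independent random vectors in $\R^{2n}$ with
independent centered normal coordinates, those of $W_k$ having variance
$\frac{\pi}{2}(4L^2+M_k^2)$ in the $k$-th pair and $\frac{\pi}{2}M_k^2$
elsewhere. A centered normal variable of variance $v$ has first absolute
moment $\sqrt{2v/\pi}$. So (\ref{root}) equals $\E|\langle W_k,w\rangle|$, and
Lemma \ref{key} applies.

The coordinates of $W_1+\dots+W_n$ are independent centered normal variables,
and they all have the same variance
$\frac{\pi}{2}(4L^2+\sum_kM_k^2)\leq K^2/4$. Also $\E Y_t(\epsilon)=0$,
because $Y_t$ is odd. Since $G(T)\geq0$, the lemma gives
\[
\E_\epsilon\max_{t\in T}Y_t(\epsilon)\leq\frac K2\,G(T)
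\leq\frac K2\big(G(\F(\X'))+G(\F(\X))\big).
\]
Substitution in (\ref{sym}) proves (\ref{expectation}).

Finally, a change in one observation moves each $\Phi(f(\X))$, and therefore
$\Psi(\X)$, by at most $L$. Theorem \ref{mcd} with $F=\Psi$ then turns
(\ref{expectation}) into (\ref{tail}).
\end{proof}

\bigskip

Remark: Lemma \ref{key} does not require Gaussian vectors, and this allows a
Rademacher average in the first order term:
\[
\E\Psi(\X)\leq4L\,\E R(\F(\X))+2\sqrt{\pi}\,M\,\E G(\F(\X)).
\]
To see this take $W_k=4LU_k+\sqrt{\pi}M_k\Gamma_k$, where $U_k$ is uniform on
the four signed basis vectors of the $k$-th pair, $\Gamma_k$ is standard
normal in $\R^{2n}$, and all these vectors are independent. Independent
centered variables satisfy $\E|A+B|\geq\frac12(\E|A|+\E|B|)$ by Jensen's
inequality. Thus
$\E|\langle W_k,w\rangle|\geq L|w_k^+|+L|w_k^-|+M_k\|w\|/\sqrt2$, which is at
least the right hand side of (\ref{sum}). Apply the lemma in (\ref{sym}) and
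split the maximum in two. The Gaussian part is handled as before. In the other
part $\sum_kU_k$ selects one observation from each pair and gives it a random
sign, so that $\E\max_{t\in T}\langle\sum_kU_k,t\rangle=\E R(\F(\X))$.

\end{document}
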